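# Learning Contextual Linear Bandits from Rewards Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a contextual linear bandit, the learner normally sees each context before acting, and the optimal regret is $\widetilde\Theta(d\sqrt T)$. Hanna, Yang and Fragouli showed that this rate survives when a remote agent runs the learner's policy and reports only the reward, provided that the context distribution is known. We settle the case of an unknown distribution. Regret $\widetilde O(\sqrt T)$ is then attainable if and only if $d\le2$, and in general the minimax regret is $T^{1-\Theta(1/\sqrt d)}$, up to factors polynomial in $d$. The lower bound needs only two actions. The upper bound does not depend on the number of contexts or actions, and it extends to linear MDPs with the same exponent of $T$ for every horizon. The feedback model is that of Zhuo, Gupta and Nagarajan for tabular MDPs: aggregate rewards reveal the product of a visitation probability and a difference of values, and one can learn from this product without separating its factors.

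## 1 Introduction

Contextual linear bandits are a basic model of personalized decision making. In each episode a random context arrives, and each available action has a feature vector in $\mathbb R^d$. The mean reward is an unknown linear function of the chosen features. Standard algorithms estimate this function by regressing rewards on features.

Regression is impossible if the learner never sees the features. This happens when a policy is deployed on a user's device and only the outcome is returned. Hanna et al. (2022) asked how many bits about each context the learner needs. They proved that zero bits suffice for $\widetilde O(d\sqrt T)$ regret when the context distribution is known. For an unknown distribution, their algorithm uses about $5d$ bits per context. This leaves open whether zero bits can still give $\sqrt T$ regret and, if not, what regret they can give.

We answer both questions. Let $\mathcal R^*(T,d)$ be the minimax regret when the distribution is unknown and only rewards are observed. Our results are as follows.

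1. *(Upper Bound)* We show that $\mathcal R^*(T,d)=O\big(d^{5/4}\,T^{1-1/(11\sqrt d+9)}\big)$, for any number of contexts and actions.

2. *(Lower Bound)* For $d\ge8$, we show that $\mathcal R^*(T,d)=\Omega\big(d^{-3/2}\,T^{1-\sqrt{2/d}}\big)$, even with two actions. The optimal exponent is therefore $1-\Theta(1/\sqrt d)$. In dimension $O(\log^2T)$, the regret is already $\Omega(T/\log^3T)$.

3. *(Threshold for $\sqrt T$ Regret)* For $d\le2$ the regret is $O(\sqrt T\log^2T)$, while for every $d\ge3$ it is $\Omega(T^{3/5})$.

4. *(Linear MDPs)* The upper bound extends to episodic linear MDPs in which only the total reward of each episode is observed. The horizon affects only the leading factor.

All hidden constants are absolute. We do not determine the constant inside $\Theta(1/\sqrt d)$. The results are statistical: the main algorithm stores a table of size $T^{O(d^2)}$.

### 1.1 Related Work

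Kirschner and Krause (2019) and Hanna et al. (2022) obtain $\sqrt T$ regret with hidden contexts whose distribution is given to the learner. Hanna et al. (2023) reduce contextual linear bandits to ordinary linear bandits. For an unknown distribution, their reduction either uses observed contexts or requires action sets with a product structure. Vemula et al. (2019) analyze policy search from scalar feedback, for convex losses or with convergence to stationary points. For the general problem studied here, we know of no earlier upper bound beyond the $T^{1-1/(d+1)}$ given by discretization (see Section 3), and no earlier lower bound beyond the usual $\Omega(d\sqrt T)$.

Our starting point is the work of Zhuo, Gupta and Nagarajan (2026), which extends that of Gatmiry et al. (2024). They obtain $\widetilde O(\sqrt T)$ regret in tabular MDPs under *fully bandit* feedback, where only the total reward is observed. They explore at random before a given stage and fix a learned policy after it. Changing the action at one state then changes the mean reward by the unknown visitation probability times a difference of values (their Lemma 3.5). Their analysis never estimates that probability. Our Lemma 3.3 resembles this identity, and our extension to linear MDPs uses their comparison of visitation probabilities (Lemma 3.2) and their backward induction, which is also related to Bagnell et al. (2003). Their regret grows with the number of states, so it gives no bound in our setting.

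With two actions, a reward observation is a noisy correlational statistical query. Feldman (2011) proved lower bounds for learning conjunctions from such queries. He merged the distribution and the label into one signed function, and chose the distribution to erase its low frequencies. Our main lower bound combines this idea with the standard lifting of polynomials to linear functions, used for query lower bounds by Diakonikolas and Kane (2020). Testing a reference hypothesis and correcting it by multiplicative weights is also a known scheme (Feldman, 2017). Our contribution to it is a family of only $\varepsilon^{-O(\sqrt d)}$ tests that certifies near-optimality.

The construction of these tests draws on square-root bounds for the log-rank problem. In particular, it uses hyperplane rounding as in Rothvoss (2014), and repeated halving to lower an average as in Sudakov and Tomon (2023) and Hunter et al. (2024). Alman, Patel and Servedio (2026) combine a change of basis with Gaussian cuts to learn functions of halfspaces from labeled examples. Our change of basis is that of Lewis (1978).

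## 2 Problem Formulation

There is a measurable set of contexts, which we also call states. Each state $s$ has a finite set of actions. Each action $a$ has a known feature vector $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$. Norms of vectors are Euclidean unless marked otherwise.

In a *contextual linear bandit*, each episode draws a fresh state from an unknown distribution. Action $a$ gives a reward in $[0,1]$ with mean $\langle\phi(s,a),\theta\rangle$, where $\theta$ is unknown and $\|\theta\|\le1$.

A *linear MDP* (Jin et al., 2020) has $H$ stages and an unknown initial distribution. In stage $i$, the mean reward is linear in $\phi(s,a)$. The next state has law $p_i(\cdot\mid s,a)=\langle\phi(s,a),\nu_i(\cdot)\rangle$, for an unknown vector $\nu_i$ of signed measures. The total reward from any state and stage onward lies in $[0,1]$.

Fix a *tail policy* for the stages after $i$. The expected reward from taking action $a$ at state $s$ in stage $i$, and then following the tail policy, has the form
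$$V_i(s,a)=\langle\phi(s,a),\theta_i\rangle .\tag{1}$$
We assume that $\|\theta_i\|\le\Lambda$ for every stage and tail policy, where $\Lambda\ge1$. The usual normalization gives $\Lambda=2\sqrt d$. Contextual linear bandits are the case $H=\Lambda=1$.

**Bandit learning setting.** In episode $t\in[T]$, the learner chooses a policy $\alpha^t$, which maps each state and stage to a distribution over actions. The policy is run once, and the learner receives its total reward. It sees no states and no actions. With $V(\alpha)$ the expected total reward of $\alpha$ and $\mathsf{Opt}$ the optimal value, the regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big(\mathsf{Opt}-V(\alpha^t)\big).$$
The quantity $\mathcal R^*(T,d)$ is the infimum over learners of the worst-case regret over contextual linear bandits in dimension $d$.

## 3 Algorithm for Linear Models with Bandit Feedback

We begin with the upper bound.

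**Theorem 3.1.** *There is an algorithm for linear MDPs that observes only total rewards and has regret*
$$O\Big(\Lambda\,d^{5/4}(d+1)^{H-1}\;T^{\,1-\frac1{11\sqrt d+9}}\Big).$$
*In particular, $\mathcal R^*(T,d)=O\big(d^{5/4}T^{1-1/(11\sqrt d+9)}\big)$.*

For comparison, let $H=1$ and treat the greedy policy of each direction in an $\varepsilon$-net as a separate arm. For fixed $d$, this gives regret of order $\varepsilon T+\sqrt{\varepsilon^{1-d}T}$, which is $T^{1-1/(d+1)}$ at best. Theorem 3.1 replaces $d$ by $O(\sqrt d)$ in the exponent. Our constants are not optimized, and the net gives the better exponent when $d<137$.

Following Zhuo et al. (2026), we learn one stage at a time, from last to first. Like them, we work with value differences weighted by visitation probabilities. There are too many states to estimate these products individually. Instead, we keep a hypothesis for the whole table of products. We show that a hypothesis either fails one of a small family of tests or yields a near-optimal policy.

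### 3.1 Explore then Correct

This subsection describes the subroutine $\mathsf{ExpCor}$, which learns a single stage.

**Sampling Actions.** At each state $s$, choose actions $b_0(s),\dots,b_d(s)$ such that every action $a$ satisfies
$$\phi(s,a)=\sum_{j=0}^d\lambda_j(s,a)\,\phi(s,b_j),\qquad\sum_{j=0}^d\lambda_j(s,a)=1,\qquad|\lambda_j(s,a)|\le1.\tag{2}$$
This is an affine barycentric spanner (Awerbuch and Kleinberg, 2004). To obtain one, take a simplex of feature vectors that has maximum volume within their affine hull. Replacing vertex $j$ by $\phi(s,a)$ multiplies the volume by $|\lambda_j|$, so $|\lambda_j|\le1$. If the hull has dimension below $d$, repeat $b_0$ with coefficient zero.

The *exploration policy* $\eta$ takes $b_j(s)$ for a uniformly random $j\in\{0,\dots,d\}$. Let $Q_i$ be the law of the state in stage $i$ under $\eta$.

**Lemma 3.2.** *Under any policy, the law of the state in stage $i$ is at most $(d+1)^{i-1}Q_i$.*

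*Proof.* By (2) and linearity,
$$p_i(\cdot\mid s,a)=\sum_j\lambda_j(s,a)\,p_i(\cdot\mid s,b_j)\le\sum_jp_i(\cdot\mid s,b_j).$$
The right side is $d+1$ times the transition law under $\eta$. Now use induction on $i$. ∎

**Learning.** Fix a stage $i$, a tail policy, and an accuracy $\varepsilon\in(0,1/2]$. Write $V,\theta,Q$ for $V_i,\theta_i,Q_i$, and set
$$L=\big\lceil\pi\sqrt d\,\ln(1/\varepsilon)\big\rceil,\qquad\tau=\varepsilon^22^{-L}.$$
Let $B(s)$ be the $d\times d$ matrix whose $j$th column is $(\phi(s,b_j)-\phi(s,b_0))/(2\sqrt d)$. Its Frobenius norm is at most one. With $\lambda=(\lambda_1,\dots,\lambda_d)$, equations (1) and (2) give
$$V(s,a)=V(s,b_0)+2\sqrt d\,\big\langle\lambda(s,a),B(s)^\top\theta\big\rangle.\tag{3}$$

Let $\mathcal N$ be a $\tau$-net inside the Frobenius unit ball, of size at most $(3/\tau)^{d^2}$. The *type* $\widetilde B(s)$ of a state is the point of $\mathcal N$ nearest to $B(s)$. A *table* is a map $\mathcal N\to\mathbb R^d$, and tables have the inner product $\langle f,f'\rangle=\sum_B\langle f(B),f'(B)\rangle$. The table we want to learn is
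$$\mu(B)=\mathbb E_{s\sim Q}\big[\mathbf 1\{\widetilde B(s)=B\}\,B(s)^\top\theta\big].$$
Since $V\in[0,1]$, each coordinate of $B(s)^\top\theta$ is at most $1/(2\sqrt d)$ in absolute value. So the entrywise $\ell_1$ norm satisfies $\|\mu\|_1\le\sqrt d$.

A *test* is a table $f$ with $\|f(B)\|\le1$ for all $B$. To *probe* $f$, draw a uniform sign $\sigma$ and play the following policy for one episode.

- Follow $\eta$ before stage $i$, and the tail policy after it.
- In stage $i$, pick $j\in[d]$ uniformly. Take $b_j(s)$ with probability $\frac12\big(1+\sigma f(\widetilde B(s))_j\big)$, and take $b_0(s)$ otherwise.

The probe returns $\sqrt d\,\sigma R$, where $R$ is the total reward. The next lemma resembles the identity of Zhuo et al.

**Lemma 3.3.** *A probe of $f$ returns a value in $[-\sqrt d,\sqrt d]$ with mean $\langle f,\mu\rangle$.*

*Proof.* The rewards before stage $i$, and the state $s$ in stage $i$, are independent of $\sigma$. Hence
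$$\mathbb E[\sigma R]=\frac1{2d}\,\mathbb E_{s\sim Q}\sum_{j=1}^df(\widetilde B(s))_j\big(V(s,b_j)-V(s,b_0)\big)=\frac{\langle f,\mu\rangle}{\sqrt d}.\qquad∎$$

The tests come from the following lemma, which is the source of the exponent $\sqrt d$. Its partition is built without knowledge of $\theta$.

**Lemma 3.4.** *Let $x_B\in\mathbb R^d$ be finitely many points with weights $w_B\ge0$. There is a random partition of $\mathbb R^d$ into $2^L$ possibly empty cells, together with a random choice of a cell $\ell(\theta)$ for each $\theta\in\mathbb R^d$, such that for every $\theta$:*

1. *Each $x$ with $\langle x,\theta\rangle<0$ lies in $\ell(\theta)$ with probability at least $2^{-L}$.*
2. *The quantity $\Psi(C)=\sum_{B:\,x_B\in C}w_B\langle x_B,\theta\rangle$ satisfies*
$$2^L\,\mathbb E\,\Psi(\ell(\theta))\le\Big(1-\frac2{\pi\sqrt d}\Big)^L\Psi(\mathbb R^d).$$

*Proof.* We build a binary tree of depth $L$ with root $\mathbb R^d$, using fresh randomness at each node. Its leaves are the cells.

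Consider a node $C\subseteq\mathbb R^d$. Take the nonzero vectors $v_B=w_Bx_B$ with $x_B\in C$, and let $W$ be their span. We claim that there is an invertible map $\Gamma$ of $W$ such that the vectors $z_B=\Gamma v_B$ satisfy
$$\sum_B\frac{z_Bz_B^\top}{\|z_B\|}=I_W.\tag{4}$$
This is trivial if $W=\{0\}$. Otherwise, minimize $\sum_B\|\Gamma v_B\|-\ln|\det\Gamma|$. The first term is a norm of $\Gamma$, so the minimum is attained at an invertible map. Differentiating along $(I+tE)\Gamma$ at $t=0$ gives $\sum_Bz_B^\top Ez_B/\|z_B\|=\operatorname{tr}E$ for every $E$, which is (4). Taking the trace of (4) gives $\sum_B\|z_B\|\le d$.

To split $C$, draw a standard Gaussian vector $g\in W$ and an independent uniform sign $\xi$. Send each $x\in C\cap W$ to the child $\operatorname{sign}\langle g,\Gamma x\rangle$, where $\operatorname{sign}0=+$. Send all of $C\setminus W$ to the child $\xi$.

Given $\theta$, let $\vartheta\in W$ be the vector with $\langle\Gamma x,\vartheta\rangle=\langle x,\theta\rangle$ for all $x\in W$. Let $C'$ be the child $-\operatorname{sign}\langle g,\vartheta\rangle$. Following these choices from the root defines $\ell(\theta)$.

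Suppose $x\in C\cap W$, and $\Gamma x$ and $\vartheta$ are nonzero with cosine $c$. A random hyperplane separates them with probability $(\arccos c)/\pi$, so
$$2\Pr[x\in C']=1-\tfrac2\pi\arcsin c.\tag{5}$$
This is at least one if $\langle x,\theta\rangle<0$. A point of $C\setminus W$ lies in $C'$ with probability exactly $1/2$. Multiplying over the $L$ levels proves part 1.

For part 2, it suffices to show that $2\,\mathbb E\Psi(C')\le\big(1-\frac2{\pi\sqrt d}\big)\Psi(C)$. Both sides vanish if $\vartheta=0$. Otherwise, let $c_B$ be the cosine between $z_B$ and $\vartheta$. Using (5), the inequality $c\arcsin c\ge c^2$, and (4), we get
$$2\,\mathbb E\Psi(C')=\sum_B\langle z_B,\vartheta\rangle\Big(1-\frac2\pi\arcsin c_B\Big)\le\Psi(C)-\frac2\pi\sum_B\frac{\langle z_B,\vartheta\rangle^2}{\|z_B\|\,\|\vartheta\|}=\Psi(C)-\frac2\pi\|\vartheta\|.$$
Finally, Cauchy–Schwarz and (4) give
$$\Psi(C)=\sum_B\langle z_B,\vartheta\rangle\le\Big(\sum_B\|z_B\|\Big)^{1/2}\Big(\sum_B\frac{\langle z_B,\vartheta\rangle^2}{\|z_B\|}\Big)^{1/2}\le\sqrt d\,\|\vartheta\|.\qquad∎$$

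**The policy and tests of a hypothesis.** Let $\bar\mu$ be a table with $\|\bar\mu\|_1\le\sqrt d$. Write $\bar\mu(B)=w_Bu_B$, where $w_B\ge0$ and $u_B$ is a unit vector, chosen arbitrarily if $w_B=0$. Note that $\sum_Bw_B\le\sqrt d$. The *policy of $\bar\mu$* is
$$\hat\alpha(s)=\arg\max_a\big\langle\lambda(s,a),u_{\widetilde B(s)}\big\rangle.\tag{6}$$
Put $x_B=Bu_B$ and $P_B=I-u_Bu_B^\top$. Draw the partition of Lemma 3.4 for the points $x_B$ with weights $w_B$. The *tests of $\bar\mu$* are
$$f_c(B)=P_BB^\top e_c,\qquad f_{\ell,c}(B)=\mathbf 1\{x_B\in\ell\}\,\langle x_B,e_c\rangle\,u_B,\tag{7}$$
for every standard basis vector $e_c$ and every cell $\ell$. There are $m=d(2^L+1)$ of them.

The remaining parameters are
$$J=2d|\mathcal N|,\qquad M=\Big\lceil\frac{2d\ln J}{\tau^2}\Big\rceil,\qquad n=\Big\lceil\frac{2d\ln(2m)}{\tau^2}\Big\rceil,\qquad\beta=\sqrt{\frac{2\ln J}M}.$$

> **Algorithm 1: Explore then Correct ($\mathsf{ExpCor}$)**
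>
> **Input:** a stage $i$, a tail policy, and $\varepsilon\in(0,1/2]$.
>
> Let $G$ be the zero table. For $t=1,\dots,M$:
>
> 1. Set $\bar\mu_t(B)_j=\sqrt d\,\sinh(\beta G(B)_j)\big/\sum_{B',j'}\cosh(\beta G(B')_{j'})$.
> 2. Draw the family $F_t$ of tests (7) of $\bar\mu_t$.
> 3. Probe each $f\in F_t$ for $n$ episodes. Let $\hat\Phi(f)$ be the average, and set $\hat\Phi(-f)=-\hat\Phi(f)$.
> 4. Choose $f^t\in\pm F_t$ to maximize $\hat\Phi(f)-\langle f,\bar\mu_t\rangle$, and add $f^t$ to $G$.
>
> **Output:** the policy (6) of $\bar\mu_t$, for a uniformly random $t\in[M]$.

### 3.2 Regret Analysis

The guarantee for one stage is the following.

**Lemma 3.5.** *$\mathsf{ExpCor}$ uses $O(\varepsilon^{-11\sqrt d-8})$ episodes, and its output $\hat\alpha$ satisfies*
$$\mathbb E\;\mathbb E_{s\sim Q}\big[\max_aV(s,a)-V(s,\hat\alpha(s))\big]\le16\,d^{5/4}\Lambda\varepsilon.$$

We first measure how far a hypothesis is from pointing in the right direction. Let $q_B$ be the probability of type $B$ under $Q$, and let
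$$y_B=\langle x_B,\theta\rangle=\langle u_B,B^\top\theta\rangle.$$
Write $y^+$ and $y^-$ for the positive and negative parts of $y$. The *loss* of $\bar\mu$ is
$$\mathcal L(\bar\mu)=\sum_Bq_B\big\|B^\top\theta-y_B^+u_B\big\|^2=\sum_Bq_B\|P_BB^\top\theta\|^2+\sum_Bq_B(y_B^-)^2.\tag{8}$$
The next lemma shows that a hypothesis that passes its tests has small loss, whatever the unknown probabilities $q_B$ are.

**Lemma 3.6.** *Let $\Delta$ be the maximum of $|\langle f,\mu-\bar\mu\rangle|$ over the tests $f$ of $\bar\mu$. With the expectation taken over the partition,*
$$\mathcal L(\bar\mu)\le2^{L+1}\sqrt d\,\Lambda\,(\mathbb E\Delta+\Lambda\tau)+\sqrt d\,\Lambda\varepsilon^2.$$

*Proof.* Let $\mu^\circ(B)=q_BB^\top\theta$. Since $\mathcal N$ is a $\tau$-net, $\sum_B\|\mu(B)-\mu^\circ(B)\|\le\Lambda\tau$. So each test in (7) satisfies $|\langle f,\mu^\circ-\bar\mu\rangle|\le\Delta+\Lambda\tau$. Put $D=\sqrt d\,\Lambda(\Delta+\Lambda\tau)$, and note that $\|\theta\|_1\le\sqrt d\,\Lambda$.

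Since $P_Bu_B=0$, the first kind of test gives
$$\sum_Bq_B\|P_BB^\top\theta\|^2=\sum_c\langle\theta,e_c\rangle\,\langle f_c,\mu^\circ-\bar\mu\rangle\le D.$$
For every cell $\ell$, the second kind gives
$$\sum_{B:\,x_B\in\ell}q_By_B^2-\Psi(\ell)=\sum_c\langle\theta,e_c\rangle\,\langle f_{\ell,c},\mu^\circ-\bar\mu\rangle\le D.$$
Apply this with $\ell=\ell(\theta)$, multiply by $2^L$, and take expectations. The two parts of Lemma 3.4 give
$$\sum_Bq_B(y_B^-)^2\le2^L\,\mathbb ED+\Big(1-\frac2{\pi\sqrt d}\Big)^L\Psi(\mathbb R^d)\le2^L\,\mathbb ED+\varepsilon^2\sqrt d\,\Lambda.$$
The last step uses the choice of $L$, together with $\sum_Bw_B\le\sqrt d$ and $|y_B|\le\Lambda$. Adding the two bounds in (8) proves the lemma. ∎

Next, the hypotheses of $\mathsf{ExpCor}$ pass their tests on average.

**Lemma 3.7.** *Let $\Delta_t=\max_{f\in F_t}|\langle f,\mu-\bar\mu_t\rangle|$. Then $\frac1M\sum_t\mathbb E\Delta_t\le3\tau$.*

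*Proof.* We use the standard bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $J$ experts, gains in $[-1,1]$ and rate $\beta=\sqrt{2\ln J/M}$, the regret on any sequence of $M$ gain vectors is at most $\sqrt{2M\ln J}$.

Take one expert for each signed entry of a table, with gain $\pm f^t(B)_j$ in round $t$. The gain of the weighted average is $\langle f^t,\bar\mu_t\rangle/\sqrt d$. Since $\|\mu\|_1\le\sqrt d$, the best expert gains at least $\sum_t\langle f^t,\mu\rangle/\sqrt d$. Hence
$$\frac1M\sum_t\langle f^t,\mu-\bar\mu_t\rangle\le\sqrt{\frac{2d\ln J}M}\le\tau.$$

Let $\delta_t=\max_{f\in F_t}|\hat\Phi(f)-\langle f,\mu\rangle|$. By Lemma 3.3 and Hoeffding's lemma, each of these $m$ errors is conditionally sub-Gaussian with variance proxy $d/n$. So $\mathbb E\delta_t\le\sqrt{2d\ln(2m)/n}\le\tau$. The choice of $f^t$ ensures that $\Delta_t\le\langle f^t,\mu-\bar\mu_t\rangle+2\delta_t$, and the lemma follows. ∎

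**Completing the proof of Lemma 3.5.** Apply Lemma 3.6 in each round, conditionally on the past, and then use Lemma 3.7. The output hypothesis satisfies
$$\mathbb E\mathcal L\le2^{L+1}\sqrt d\,\Lambda\cdot4\Lambda\tau+\sqrt d\,\Lambda\varepsilon^2\le9\sqrt d\,\Lambda^2\varepsilon^2.$$
Take a state $s$ of type $B$ and any action $a$. The vector $\rho=\lambda(s,a)-\lambda(s,\hat\alpha(s))$ has norm at most $2\sqrt d$, and $\langle\rho,u_B\rangle\le0$ by (6). So (3) gives
$$V(s,a)-V(s,\hat\alpha(s))\le2\sqrt d\,\big\langle\rho,B(s)^\top\theta-y_B^+u_B\big\rangle\le4d\big(\|B^\top\theta-y_B^+u_B\|+\Lambda\tau\big).$$
By Jensen's inequality, the expectation of the right side is at most $4d(3d^{1/4}\Lambda\varepsilon+\Lambda\tau)\le16d^{5/4}\Lambda\varepsilon$.

It remains to count episodes. Since $d\le L^2$ and $\ln(1/\tau)\le2L$, their number is
$$Mmn\le\operatorname{poly}(L)\,2^L\tau^{-4}=O\big(2^{5.05L}\varepsilon^{-8}\big).$$
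This is $O(\varepsilon^{-11\sqrt d-8})$, because $2^L\le2\varepsilon^{-\pi\sqrt d\ln2}$ and $5.05\,\pi\ln2<11$. ∎

**Backward induction for the overall algorithm.** We now prove Theorem 3.1. Set $\varepsilon=T^{-1/(11\sqrt d+9)}$. If $\varepsilon>1/2$, the claimed bound is trivial. Otherwise, for $i=H,\dots,1$, run $\mathsf{ExpCor}$ on stage $i$ with tail policy $(\hat\alpha_{i+1},\dots,\hat\alpha_H)$, and call its output $\hat\alpha_i$. Play $\hat\alpha=(\hat\alpha_1,\dots,\hat\alpha_H)$ in any remaining episodes.

By Lemma 3.5, exploration takes $O(H\varepsilon T)$ episodes, each with regret at most one.

To evaluate $\hat\alpha$, consider the hybrid policies that follow an optimal policy $\alpha^*$ through stage $i$ and then switch to $\hat\alpha$. Let $V_i$ be as in (1) for the learned tail policy. Telescoping over the hybrids and applying Lemma 3.2,
$$\begin{aligned}\mathsf{Opt}-V(\hat\alpha)&=\sum_{i=1}^H\mathbb E_{\alpha^*}\big[V_i(s_i,\alpha_i^*(s_i))-V_i(s_i,\hat\alpha_i(s_i))\big]\\&\le\sum_{i=1}^H(d+1)^{i-1}\,\mathbb E_{s\sim Q_i}\big[\max_aV_i(s,a)-V_i(s,\hat\alpha_i(s))\big].\end{aligned}$$
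Apply Lemma 3.5 to each stage, conditionally on its tail policy. The expectation of the sum is then at most $32\,d^{5/4}\Lambda(d+1)^{H-1}\varepsilon$. Since $H\le(d+1)^{H-1}$, the total regret is $O(\Lambda d^{5/4}(d+1)^{H-1}\varepsilon T)$, as claimed. ∎

### 3.3 Two-Dimensional Features

In the plane, greedy policies have a cyclic order. This lets us use successive elimination, as Zhuo et al. (2026) do, and explore only among near-optimal actions.

**Theorem 3.8.** *For $d\le2$, we have $\mathcal R^*(T,d)=O(\sqrt T\log^2T)$.*

*Proof.* We may assume that $d=2$, $T\ge3$ and $\theta\ne0$. Take $T$ equally spaced unit vectors. For each such direction $u$, let $\alpha_u(s)$ maximize $\langle\phi(s,a),u\rangle$, and let $\phi_u(s)=\phi(s,\alpha_u(s))$. The direction nearest to that of $\theta$ has regret at most $2\pi/T$ per episode.

Fix $s$ and a unit vector $y$. We claim that $\langle\phi_u(s),y\rangle$ is non-increasing as $u$ turns from $y$ to $-y$ along either half-circle. Suppose $u$ comes before $u'$. The claim is clear if $u'=-y$. Otherwise, $u=ay+bu'$ with $a>0$ and $b\ge0$. The vector $\phi_u(s)-\phi_{u'}(s)$ has non-negative inner product with $u$ and non-positive inner product with $u'$. Its inner product with $y$ is therefore non-negative.

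Let $I=\{u_1,\dots,u_m\}$ be an active set of directions, listed in cyclic order. Let $K(s)$ be the convex hull of $\{\phi_u(s):u\in I\}$. The claim has two consequences.

(a) Suppose every $\alpha_u$ with $u\in I$ has regret at most $\delta$. Then any policy that uses only the actions $\{\alpha_u(s):u\in I\}$ has regret at most $2\delta$. Indeed, at every state the worst of these actions comes from one of two fixed directions, namely the farthest from $\theta$ on each side.

(b) For any signs $\sigma_j$, the vector $\sum_{j<m}\sigma_j\big(\phi_{u_{j+1}}(s)-\phi_{u_j}(s)\big)$ lies in $2(K(s)-K(s))$. Indeed, its inner product with any unit vector $y$ is at most the total variation of the sequence $\langle\phi_{u_j}(s),y\rangle$. By the claim, this is at most twice the width of $K(s)$ in direction $y$.

Write the vector in (b) as $2(p^+(s)-p^-(s))$ with $p^\pm(s)\in K(s)$. Let $\alpha^\pm$ be randomized policies that use the actions in (a) and have mean features $p^\pm$. Play $\alpha^\xi$ for a uniform sign $\xi$, and let $R$ be the reward. Then
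$$\mathbb E[4\xi R\mid\sigma]=\sum_{j<m}\sigma_j\big(V(\alpha_{u_{j+1}})-V(\alpha_{u_j})\big).$$
Now partition $[m-1]$ into blocks, and give all indices in a block $S$ the same uniform sign $\sigma_S$, independently across blocks. Then $4\xi\sigma_SR$ is an unbiased estimate of the change in value across $S$, simultaneously for all blocks.

Every prefix of $[m-1]$ is a disjoint union of $O(\log T)$ blocks from the $O(\log T)$ dyadic partitions. We estimate each block to accuracy $O(\varepsilon/\log T)$. By Hoeffding's inequality, $O(\varepsilon^{-2}\log^4T)$ episodes then estimate every $V(\alpha_{u_j})-V(\alpha_{u_1})$ to within $\varepsilon$, with probability at least $1-T^{-2}$.

Start with all directions active, and run phases with $\varepsilon=1,\frac12,\frac14,\dots$. After each phase, keep the directions whose estimate is within $2\varepsilon$ of the largest. If all estimates are accurate, the best direction survives, and every survivor has regret at most $4\varepsilon+2\pi/T$. By (a), an episode in phase $\varepsilon$ has regret $O(\varepsilon+1/T)$.

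Let $\varepsilon_0=T^{-1/2}\log^2T$. The phases with $\varepsilon\ge\varepsilon_0$ cost $O(\varepsilon_0^{-1}\log^4T)$ in total, and the later phases cost $O(\varepsilon_0T)$. Inaccurate estimates add $O(1)$ in expectation. ∎

### 3.4 Applications

**Distributed Bandits with Zero Bits per Context.** In the model of Hanna et al. (2022), the downlink is free, so the learner can send any policy. In their zero-bit protocol, the agent returns the reward randomly rounded to one bit. Our algorithms use only the mean and range of the reward, so they work with this feedback. The instances of Section 4 have Bernoulli rewards, and one of their two actions has a constant feature vector. The lower bounds therefore apply to every protocol whose message depends on the context and action only through the reward, even if different actions must have independent features.

**Black-Box Policy Search.** Random search and evolution strategies update a policy from its total rewards. Theorem 3.1 shows that such feedback suffices to approach the global optimum of any linear MDP, with no coverage assumption. Theorem 4.1 shows that no method limited to this feedback has regret $C(d)\,T^{1-c}$ for a fixed $c>0$, whatever the function $C$, even when $H=1$.

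## 4 Lower Bounds

Both constructions use two actions and Bernoulli rewards. The learner then sees only the product of a context's probability and the advantage of action $1$ in that context. We choose the context distribution so that this product says very little about $\theta$.

Each proof compares instances indexed by a random $v$ with a reference process. In the reference process, a policy $\alpha$ receives a Bernoulli reward whose mean $V_0(\alpha)$ does not depend on $v$. Let $\Pr_0$ and $\Pr_v$ be the laws of the interaction, including the learner's own randomness.

All our instances have values $V_v(\alpha)\in[1/8,3/4]$. For $q$ in this range,
$$\mathrm{KL}\big(\mathrm{Bern}(p),\mathrm{Bern}(q)\big)\le\frac{(p-q)^2}{q(1-q)}\le10(p-q)^2.$$
The chain rule, Pinsker's inequality and Jensen's inequality then give
$$\mathbb E_v\,\mathrm{TV}(\Pr\nolimits_0,\Pr\nolimits_v)\le\Big(5\sum_{t=1}^T\mathbb E_0\,\mathbb E_v\big(V_v(\alpha^t)-V_0(\alpha^t)\big)^2\Big)^{1/2}.\tag{9}$$

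**Theorem 4.1.** *Let $k\ge3$ and $d\ge k(k+1)/2+2$. For every $T$,*
$$\mathcal R^*(T,d)=\Omega\big(k^{-3}\,T^{1-2/(k+2)}\big).$$
*In particular, $\mathcal R^*(T,d)=\Omega\big(d^{-3/2}T^{1-\sqrt{2/d}}\big)$ for all $d\ge8$.*

*Proof.* Action $1$ will be the better action everywhere except in a thin hidden slab.

**A function without low frequencies.** Let
$$\psi(\zeta)=\cos(2\zeta)\Big(\frac{\sin(\zeta/2)}{\zeta/2}\Big)^2,\qquad g(\zeta)=1-\tfrac43\psi(\zeta).$$
Then $\psi(\zeta)=\mathbb E\,e^{\mathrm i\omega\zeta}$, where $\omega$ is the sum of three independent variables: one uniform on $\{\pm2\}$ and two uniform on $[-\frac12,\frac12]$. In particular, $|\omega|\ge1$.

The even function $\psi$ decreases strictly from $1$ to $0$ on $[0,\pi/4]$. It is non-positive on $[\pi/4,3\pi/4]$, and at most $4/\zeta^2<3/4$ beyond that. So there is $\zeta_0\in(0,\pi/4)$ such that $g(\zeta)$ has the sign of $\zeta^2-\zeta_0^2$. The ratio
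$$h(\zeta)=\frac{g(\zeta)}{\zeta^2-\zeta_0^2}$$
extends to a continuous non-negative function that is $O(\zeta^{-2})$ at infinity. Let $C_0=\int_{\mathbb R}h$, which is a finite absolute constant. We also note that $g\le-1/4$ on $[-\frac1{10},\frac1{10}]$.

**The instances.** Let $r=r_0T^{-1/(k+2)}$, where $r_0\le1$ is a small absolute constant. The contexts are the points of $Z=[-\frac12,\frac12]^k$, together with one dummy context. Instances are indexed by $v$, which is uniform on $[1,2]^k$.

A feature vector consists of a symmetric $k\times k$ matrix, with the Frobenius inner product, and two scalars. Set
$$\phi(z,0)=\Big(0,\,0,\,\tfrac1{\sqrt2}\Big),\qquad\phi(z,1)=\Big(\tfrac{2zz^\top}k,\,\tfrac12,\,\tfrac1{\sqrt2}\Big),\qquad\theta_v=\Big(\tfrac{vv^\top}{8k},\,-\tfrac{\zeta_0^2r^2}{2k^2},\,\tfrac1{\sqrt2}\Big).$$
All three have norm at most one. Write $\zeta=\langle v,z\rangle/r$. Action $0$ has mean $\frac12$, and action $1$ has mean
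$$\frac12+\frac{r^2}{4k^2}(\zeta^2-\zeta_0^2)\in\Big[\frac14,\frac34\Big].$$
In the dummy context, both actions have the features of action $0$.

For $z$ uniform on $Z$, the variable $\langle v,z\rangle$ is a sum of independent centered uniform variables, each with range of length between $1$ and $2$. So its density is symmetric, unimodal, at most one, and supported in $[-k,k]$. It follows that
$$\int_Zh(\zeta)\,dz\le C_0r,\qquad\int_Zg^-(\zeta)\,dz\ge\gamma:=\frac r{40k}.\tag{10}$$
In instance $v$, the context has density $h(\zeta)/(C_0r)$ on $Z$, and the remaining probability goes to the dummy context. The product of this density and the advantage of action $1$ is exactly
$$\kappa\,g(\zeta),\qquad\text{where }\kappa=\frac r{4C_0k^2}.$$

For $f:Z\to[0,1]$, define $S_v(f)=\int_Zf(z)\psi(\zeta)\,dz$.

**Observation 4.2.** *For every such $f$, we have $\mathbb E_v\,S_v(f)^2\le\delta:=(2\pi r)^k$.*

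To see this, let $\hat f(x)=\int_Zf(z)e^{\mathrm i\langle x,z\rangle}dz$, so that $S_v(f)=\mathbb E_\omega\hat f(\omega v/r)$. By Jensen's inequality and Plancherel's theorem,
$$\mathbb E_vS_v(f)^2\le\mathbb E_\omega\int_{\mathbb R^k}|\hat f(\omega v/r)|^2\,dv=\mathbb E_\omega\Big(\frac{2\pi r}{|\omega|}\Big)^k\int_Zf^2\le\delta.$$

**Value and regret.** Identify a policy with the probability $f(z)$ that it takes action $1$. Its value is
$$V_v(f)=V_0(f)-\tfrac43\kappa\,S_v(f),\qquad\text{where }V_0(f)=\tfrac12+\kappa\int_Zf.$$
We use $V_0$ as the reference. It lies in $[0,1]$ when $r_0$ is small. By (10), the regret of $f$ in one episode is
$$\kappa\int_Z(g^+-fg)=\kappa\int_Z\big(g^-+(1-f)g\big)\ge\kappa\Big(\gamma-\tfrac43|S_v(1-f)|\Big).\tag{11}$$

Let $f^t$ be the learner's policy in episode $t$. Let $E_{t,v}$ be the event that $\frac43|S_v(1-f^t)|>\gamma/2$. Under $\Pr_0$, the policy $f^t$ is independent of $v$. So Observation 4.2 and Markov's inequality give
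$$\mathbb E_v\Pr\nolimits_0[E_{t,v}]\le\frac{8\delta}{\gamma^2}=O\big(k^2(2\pi r_0)^{k-2}\big).$$
Observation 4.2 and (9) also give
$$\mathbb E_v\,\mathrm{TV}(\Pr\nolimits_0,\Pr\nolimits_v)\le3\kappa\sqrt{T\delta}=\frac{3r_0(2\pi r_0)^{k/2}}{4C_0k^2}.$$
A sufficiently small $r_0$ makes both quantities at most $1/4$ for all $k\ge3$. Hence $\mathbb E_v\Pr_v[E_{t,v}]\le1/2$ for every $t$. By (11), the regret averaged over $v$ is at least
$$\frac{T\kappa\gamma}4=\Omega\Big(\frac{Tr^2}{k^3}\Big)=\Omega\big(k^{-3}T^{1-2/(k+2)}\big).$$

For the second statement, take the largest admissible $k$. It satisfies $k\le\sqrt{2d}$ and $(k+1)(k+2)\ge2d-2$, so $k+2\ge\sqrt{2d}$. ∎

Taking $k=\max\{3,\lceil\ln T\rceil\}$ gives regret $\Omega(T/\log^3T)$ in dimension $O(\log^2T)$. Our last result shows that Theorem 3.8 does not extend to any higher dimension.

**Theorem 4.3.** *For every $d\ge3$, we have $\mathcal R^*(T,d)=\Omega(T^{3/5})$.*

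*Proof.* Let $N=\max\{16,\lceil T^{1/5}\rceil\}$. The contexts are $z\in[N]$ and a dummy context as before. The index $v$ is uniform on $[N]$. Set
$$\phi(z,0)=\big(0,0,\tfrac12\big),\qquad\phi(z,1)=\phi(z,0)+\tfrac14\Big(1,\tfrac zN,\tfrac{z^2}{N^2}\Big),\qquad\theta_v=\tfrac13\Big(\tfrac{v^2-1/2}{N^2},-\tfrac{2v}N,1\Big).$$
All norms are at most one. Action $0$ has mean $1/6$, and action $1$ has advantage $\big((z-v)^2-\frac12\big)/(12N^2)$. So all means lie in $[1/8,1/4]$.

Give context $z$ probability $1/\big(9\,|(z-v)^2-\frac12|\big)$. These probabilities sum to at most $(2+4\sum_{j\ge1}j^{-2})/9<1$, and the rest goes to the dummy context. The product of probability and advantage is $\kappa=1/(108N^2)$ for $z\ne v$, and $-\kappa$ for $z=v$.

Consider a policy that takes action $0$ with probability $e_z$ in context $z$. Its value is $V_0+2\kappa e_v$, where the reference value is $V_0=\frac16+\kappa\big(N-2-\sum_ze_z\big)$. Its regret in one episode is $\kappa\big(1-e_v+\sum_{z\ne v}e_z\big)$.

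Let $m_z$ be the sum of $e_z$ over all episodes. Let $G_v$ be the event that $\sum_zm_z\le2T$ and $m_v>T/2$. Outside $G_v$, the total regret in instance $v$ is at least $\kappa T/2$.

To bound $\Pr_v[G_v]$, we modify the learner. As soon as its next policy would push $\sum_zm_z$ above $2T$, it takes action $1$ in all remaining episodes. This cannot decrease $\Pr_v[G_v]$. The modified learner always has $\sum_zm_z\le2T$, and at most three of the events $G_v$ hold at once. Using $e_v^2\le e_v$ in (9), we obtain
$$\mathbb E_v\Pr\nolimits_v[G_v]\le\frac3N+\Big(\frac{40\kappa^2T}N\Big)^{1/2}\le\frac3{16}+\frac{\sqrt{40}}{108}<\frac12.$$
So the regret of the original learner, averaged over $v$, is at least $\kappa T/4=\Omega(T^{3/5})$. ∎

## References

- J. Alman, S. Patel and R. Servedio (2026). Learning functions of halfspaces. arXiv:2603.08700.
- B. Awerbuch and R. Kleinberg (2004). Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*.
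- J. A. Bagnell, S. Kakade, A. Ng and J. Schneider (2003). Policy search by dynamic programming. *NeurIPS*.
- N. Cesa-Bianchi and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- I. Diakonikolas and D. Kane (2020). Near-optimal statistical query hardness of learning halfspaces with Massart noise. arXiv:2012.09720.
- V. Feldman (2011). Distribution-independent evolvability of linear threshold functions. *COLT*. arXiv:1103.4904.
- V. Feldman (2017). A general characterization of the statistical query complexity. *COLT*.
- K. Gatmiry, T. Kesselheim, S. Singla and Y. Wang (2024). Bandit algorithms for prophet inequality and Pandora's box. *SODA*. arXiv:2211.08586.
- O. Hanna, L. Yang and C. Fragouli (2022). Learning from distributed users in contextual linear bandits without sharing the context. *NeurIPS*. arXiv:2206.04180.
- O. Hanna, L. Yang and C. Fragouli (2023). Contexts can be cheap: solving stochastic contextual bandits with linear bandit algorithms. *COLT*. arXiv:2211.05632.
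- Z. Hunter, A. Milojević, B. Sudakov and I. Tomon (2024). Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510.
- C. Jin, Z. Yang, Z. Wang and M. Jordan (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- J. Kirschner and A. Krause (2019). Stochastic bandits with context distributions. *NeurIPS*. arXiv:1906.02685.
- D. R. Lewis (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica* 63.
- T. Rothvoss (2014). A direct proof for Lovett's bound on the communication complexity of low rank matrices. arXiv:1409.6366.
- B. Sudakov and I. Tomon (2023). Matrix discrepancy and the log-rank conjecture. arXiv:2311.18524.
- A. Vemula, W. Sun and J. A. Bagnell (2019). Contrasting exploration in parameter and action space: a zeroth-order optimization perspective. arXiv:1901.11503.
- Z. Zhuo, A. Gupta and V. Nagarajan (2026). Learning Markov decision processes under fully bandit feedback. arXiv:2602.02260.
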